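\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{What Disagreement Is Worth to a Review Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When only some decisions of an ensemble can be checked, disagreement among its members is worth the extra errors it brings into review. Bernardino and Aparicio showed that, in a two-regime Gaussian model with $M$ members, scatter changes the conditional error probability of the mean-logit label by $O(1/M)$. We determine the gain in captured errors itself. For Gaussian member noise with any random scale $\tau$, and shared Gaussian noise of variance $s^2$, no ranking beats confidence by more than $0.057\Var(\tau^2)/(M^2s^4)$ errors per case at any budget. The order $M^{-2}$ is exact, and we identify the best constant. A second bound, also with the best constant, allows arbitrary dependent member noise. For conditionally independent noise the gain has an explicit $1/M$ term, expressed through Fisher information, which vanishes only if every regime is Gaussian. Finally, we treat mean-probability labels in the two-regime model, for which only simulations were available. Ranking by the absolute mean logit again falls short of the optimum by order $M^{-2}$. Every ranking based on the mean probability alone, including its entropy, falls short by a constant as $M\to\infty$.
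\end{abstract}

\section{Introduction}

A team that screens material with an ensemble of detectors can send only a fixed share of the output to people. Once the labels are fixed, the team's remaining choice is the order of the queue. The simplest order starts with the least confident cases. A more elaborate one also examines how the members differ, and it is useful to the extent that the same number of reviews then contains more errors.

Bernardino and Aparicio \cite{ba} studied this choice in a model where Gaussian member noise has standard deviation $\tau_0$ or $\tau_1$, and all members share a Gaussian term of variance $s^2$. Their main result, Proposition~4 of \cite{ba}, says that scatter moves the conditional error probability of the mean-logit label by at most
\begin{equation}
0.23\,\Delta,\qquad \Delta=\frac{\tau_1^2-\tau_0^2}{Ms^2}.
\label{eq:source}
\end{equation}
They point out several limits of this statement. It is not a bound on error capture, it does not decide whether gains fall monotonically with $M$, and it relies on Gaussian, conditionally independent noise. It also leaves out the mean-probability classifier used in their simulations.

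We address each of these points. The main result, Proposition~\ref{prop:gauss}, implies that in their model the best possible queue gains at most $0.015\,\Delta^2$ errors per case over confidence. It allows any distribution of the noise scale with a finite fourth moment, gives the exact leading term, and supplies a simple score within $O(M^{-3})$ of the optimum. Propositions~\ref{prop:any}--\ref{prop:fisher} remove the Gaussian assumptions and show that, among regime models, the order $M^{-2}$ characterises Gaussian noise. Proposition~\ref{prop:finite} carries the bounds to error capture in finite groups. Proposition~\ref{prop:prob} shows that the extra value of scatter does not vanish when confidence is measured by the mean probability.

\section{Related work}

\subsection{Ensemble size and disagreement}

Deep ensembles are a standard source of uncertainty scores \cite{deep}. The model, the comparison at frozen labels and the question studied here come from \cite{ba}, and we know of no later improvement of Eq.~\eqref{eq:source}. More is known about accuracy. Tumer and Ghosh \cite{tumer} relate the added error of an averaged classifier to the mean squared displacement of its decision boundary. Cannings and Samworth \cite{cannings} and Lopes \cite{lopes} expand the test error of voting ensembles to order $1/M$, and Mattei and Garreau \cite{mattei} study monotonicity in $M$. Those results compare ensembles of different sizes, whereas we compare queues for one ensemble. The shrinkage of an averaged sigmoid towards $1/2$, which drives Proposition~\ref{prop:prob}, is familiar from MacKay's moderated outputs \cite{mackay}.

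\subsection{Rejection at a fixed budget}

Thresholding the posterior error probability is the classical optimal rejection rule \cite{chow}. Denis and Hebiri \cite{denis} express the excess risk at a fixed rejection rate through the distance of the posterior from the threshold. Our proofs begin with an identity of this kind. The principle that a small error in a posterior has a quadratic cost is also known, from plug-in classification under a margin condition \cite{audibert}. Our contribution is to obtain, for ensembles, bounds uniform in the budget with optimal constants, exact leading terms, and a classification of the possible orders.

\subsection{Estimation of location}

Given the shared term, the member logits are a sample from a location family. The best equivariant estimator in such a family is Pitman's, and Port and Stone \cite{port} proved that its variance is asymptotically the inverse Fisher information divided by the sample size; see also \cite{kybm}. By the Kagan--Linnik--Rao theorem \cite{klr}, with at least three observations it equals the sample mean only for Gaussian noise. Proposition~\ref{prop:fisher} connects this theory to review queues.

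\section{Materials and methods}

\subsection{A shared-ambiguity model}

As in \cite{ba}, the label $y$ is uniform on $\{-1,+1\}$ and the $M\ge2$ logits are
\[
a_m=t+\varepsilon_m,\qquad t=y\mu+u,\qquad \mu>0.
\]
The variables $y$, $u$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_M)$ are independent. The density $\rho$ of $u$ is even, positive and $C^2$, with $\rho'$ and $\rho''$ bounded and $(\ln\rho)''<0$. Gaussian and logistic densities qualify. Put $L=\sup|\rho'|$. The law of $\varepsilon$ is arbitrary unless one of the following is specified.

Under \emph{regime noise}, a variable $z$ takes finitely many values with probabilities $\pi_z>0$. Given $z$, the $\varepsilon_m$ are i.i.d.\ with mean zero and variance $\tau_z^2\in(0,\infty)$. In the \emph{Gaussian model}, $u\sim N(0,s^2)$, and given a random scale $\tau>0$ with $\E\tau^4<\infty$ the $\varepsilon_m$ are i.i.d.\ $N(0,\tau^2)$. In both settings the latent variable and the noise are jointly independent of $(y,u)$, and the specified laws do not change with $M$. The \emph{two-regime model} of \cite{ba} is the Gaussian model with $\tau=\tau_z$, $z\in\{0,1\}$.

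Let $\bar a$ be the mean logit, $R=(a_m-\bar a)_{m\le M}$ the residual vector, and $S^2=\sum_mR_m^2/(M-1)$. The residuals depend only on $\varepsilon$.

\subsection{Aggregation rules}

An \emph{aggregator} is a measurable map $T:\R^M\to\R$ with $T(a_1+x,\dots,a_M+x)=T(a)+x$. It gives the label $\hat y=\sign T(a)$ and the confidence $r=|T(a)|$. Thus
\[
T(a)=t+\xi,\qquad \xi=T(\varepsilon),
\]
and observing $a$ is equivalent to observing $(T(a),R)$.

The mean-logit label $\hat y_L$ comes from $T_L(a)=\bar a$. The mean-probability label is $\hat y_P=\sign(\bar p-\frac12)$, where $\bar p=M^{-1}\sum_m\sigma(a_m)$ and $\sigma(x)=(1+e^{-x})^{-1}$. It too comes from an aggregator. Let $T_P(a)$ be the unique root $x$ of
\[
\sum_m\tanh\frac{a_m-x}{2}=0.
\]
Since $2\sigma(x)-1=\tanh(x/2)$, we have $\hat y_P=\sign T_P(a)$. The confidence $|T_P(a)|$ is the common shift of the logits needed to flip the label. It orders cases differently from the binary entropy $H(\bar p)$, which we treat in Section~\ref{sec:prob}.

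\subsection{Review rules and their gain}

Let $W=\one\{\hat y\ne y\}$, $p=\E W$ and $\eta=P(W=1\mid a)$. A \emph{review rule} with budget $b\in(0,1)$ is a measurable function $\psi(a)\in[0,1]$ with $\E\psi=b$. A score defines such a rule by thresholding. The \emph{yield} of a rule is $\E[W\psi]$, and its \emph{shortfall} is the best yield at that budget minus its own. Dividing either quantity by $p$ expresses it as a share of all errors.

Let $c_M$ solve $P(r\le c_M)=b$. The most that any use of the logits can add to confidence is
\begin{equation}
G_M(b)=\sup_{\E\psi=b}\E[W\psi]-\E[W\one\{r\le c_M\}].
\label{eq:gain}
\end{equation}
To describe the limit without member noise, put
\[
f(x)=\rho(x+\mu)+\rho(x-\mu),\qquad q(x)=\frac{\rho(x+\mu)}{f(x)}.
\]
On $(0,\infty)$, $f$ is the density of $|t|$, and $q(|t|)$ is the conditional error probability of $\sign t$. We have $q(0)=1/2$ and $q'<0$. Define $c=c(b)$ and $\kappa(b)>0$ by
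\[
\int_0^cf(x)\,dx=b,\qquad \kappa(b)=\tfrac12f(c)\,|q'(c)|.
\]
Limits are taken as $M\to\infty$ with $b$ and the model fixed.

\section{Results}

\subsection{How many errors can disagreement add to a queue?}

The first bound requires no independence, symmetry or common law among the members. All proofs are given in the Appendix.

\begin{proposition}[A sharp bound for arbitrary member noise]\label{prop:any}
For every $M$, noise law, aggregator and budget,
\begin{equation}
G_M(b)\le\frac L2\,\E\xi^2.
\label{eq:any}
\end{equation}
For each $\rho$, no constant smaller than $L/2$ is valid for all these choices and all $\mu$. If $u\sim N(0,s^2)$, then $L/2=(8\pi e)^{-1/2}s^{-2}<0.121\,s^{-2}$.
\end{proposition}

For the mean logit, $\E\xi^2=M^{-2}\sum_{m,n}\E\varepsilon_m\varepsilon_n$. The gain is therefore $O(1/M)$ for centred noise whose covariance matrix has bounded row sums. To leading order, only the part of $\xi$ that can be predicted from the residuals contributes.

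\begin{proposition}[The leading term]\label{prop:lead}
Take any sequence of noise laws and aggregators for which $M\xi^2$ is uniformly integrable, and put $\hat\xi=\E[\xi\mid R]$. Then
\[
G_M(b)=\kappa(b)\,\E\hat\xi^{\,2}+o(1/M).
\]
If rules may use only $T(a)$ and a statistic $R'$ of $R$, the same formula holds with $\hat\xi=\E[\xi\mid R']$.
\end{proposition}

When $\varepsilon$ and $-\varepsilon$ have the same law, $\E[\bar\varepsilon\mid S^2]=0$. Rules based on $(\bar a,S^2)$ then gain nothing at order $1/M$. Any gain of that order must come from the direction in which the residuals are lopsided.

Under regime noise, let $I_z$ be the Fisher information for location in regime $z$. It equals $\int(\nu_z')^2/\nu_z$ if the noise has an absolutely continuous density $\nu_z$, and is infinite otherwise. We set $1/\infty=0$.

\begin{proposition}[Noise shape determines the order]\label{prop:fisher}
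Assume regime noise. Take either $T=T_L$ and $\chi(x)=x$, or $T=T_P$ and $\chi(x)=\tanh(x/2)$. In the second case assume that each noise law is symmetric. Put $V_z=\E[\chi(\varepsilon_1)^2\mid z]/\E[\chi'(\varepsilon_1)\mid z]^2$, so that $V_z=\tau_z^2$ for $T_L$.

(i) The gain satisfies
\[
M\,G_M(b)\longrightarrow\kappa(b)\sum_z\pi_z\Big(V_z-\frac1{I_z}\Big).
\]

(ii) For $T_L$ the limit is zero if and only if every regime is Gaussian, and then $G_M(b)=O(M^{-2})$. For $T_P$ it is zero if and only if $\nu_z(x)\propto\cosh^{-2\beta_z}(x/2)$ in every regime, for some $\beta_z>0$.

(iii) For $T_L$, if some regime is not Gaussian, then $\E|\eta-P(W=1\mid r)|$ has exact order $M^{-1/2}$.
\end{proposition}

A difference between regimes is thus unnecessary for disagreement to help. With a single Laplace regime of variance $\tau^2$, the mean-logit gain is asymptotic to $\kappa(b)\tau^2/(2M)$. In the two-regime model $\eta=P(W=1\mid r,S^2)$, so the difference in (iii) is the one bounded by Eq.~\eqref{eq:source}. Part (iii) shows that, as a bound on the information in all the logits, the pointwise order $1/M$ fails for every non-Gaussian regime model.

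The Gaussian case needs a finer analysis. For $\alpha,\gamma>0$ define
\[
K(\alpha,\gamma)=\frac{\alpha\gamma^2e^{-(\alpha^2+\gamma^2)/2}}{2\sqrt{2\pi}\cosh(\alpha\gamma)},\qquad K_*=\sup_{\alpha,\gamma>0}K(\alpha,\gamma).
\]

\begin{proposition}[The Gaussian gain has order $M^{-2}$]\label{prop:gauss}
Consider the Gaussian model with mean-logit labels.

(i) We have $K_*<0.057$, and for every $M\ge2$, $\mu>0$ and $b\in(0,1)$,
\begin{equation}
G_M(b)\le K_*\frac{\Var(\tau^2)}{M^2s^4}.
\label{eq:gauss}
\end{equation}

(ii) $M^2G_M(b)\to K(\mu/s,c/s)\Var(\tau^2)/s^4$. Hence $K_*$ is the best constant in (i).

(iii) Reviewing cases in increasing order of $r/(s^2+S^2/M)$ has shortfall at most
\[
\frac{2K_*\,\E\tau^4}{M^2(M-1)s^4}
\]
at every budget and for every $M\ge2$.

(iv) Neither $G_M(b)$ nor $G_M(b)/p$ need be decreasing in $M$, even with two regimes.
\end{proposition}

With two regimes, Eq.~\eqref{eq:gauss} reads
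\[
G_M(b)\le K_*\pi_0\pi_1\Delta^2\le0.015\,\Delta^2.
\]
For comparison, \cite{ba} places $\eta$ between a decreasing function of $r$ and that function plus $0.23\Delta$, which directly gives $G_M(b)\le0.23\,b\,\Delta$. Take their parameters $\mu=1$, $s=0.5$, $\tau_0=0.3$, $\tau_1=0.9$, $\pi_1=0.4$, $M=30$ and $b=0.1$. This direct bound is about $2.2\times10^{-3}$, while Eq.~\eqref{eq:gauss} gives less than $1.3\times10^{-4}$.

\subsection{Error capture in finite groups}

Take $N$ independent cases with error set $\Err$, and a queue size $1\le k<N$. A queue $Q$ may be chosen using the logits of all $N$ cases. The outcome measured in \cite{ba} is ErrorCapture, with error-free groups omitted. Its expectation is
\[
C(Q)=\E\Big[\frac{|Q\cap\Err|}{|\Err|}\Bigm|\Err\ne\emptyset\Big].
\]
Let $Q_0$ contain the $k$ cases with the smallest $r$.

\begin{proposition}[No finite-group remainder]\label{prop:finite}
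Let $U\sim\mathrm{Beta}(k,N-k)$. Let $\Gamma$ be the right side of Eq.~\eqref{eq:any}, or of Eq.~\eqref{eq:gauss} when that bound applies. Then
\[
\sup_Q\E|Q\cap\Err|-\E|Q_0\cap\Err|=N\,\E G_M(U),
\qquad
\E G_M(U)\le\sup_QC(Q)-C(Q_0)\le\frac{(2\ln2)\,\Gamma}{p}.
\]
\end{proposition}

For mean-logit labels in the Gaussian model, $p\ge\Phi(-\mu/s)$, where $\Phi$ is the standard normal distribution function. If $\Var(\tau^2)>0$, Fatou's lemma and Proposition~\ref{prop:gauss} then show that the best gain in expected ErrorCapture has exact order $M^{-2}$ for every fixed $N$ and $k$. In the numerical example above it is below $0.8$ percentage points for all group and queue sizes.

\subsection{Optimal queues for mean-probability labels}\label{sec:prob}

We now take the classifier simulated in \cite{ba}: the label $\hat y_P$ in the two-regime model with $\tau_0<\tau_1$. Their logit-posterior score is $\eta_L=P(\hat y_L\ne y\mid a)$. Put $F_z(x)=\E\sigma(x+\tau_zZ)$ with $Z\sim N(0,1)$, and let $x_0,x_1>0$ be the unique solution of
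\[
F_0(x_0)=F_1(x_1),\qquad \sum_z\pi_z\int_0^{x_z}f(x)\,dx=b.
\]

\begin{proposition}[Entropy leaves a permanent gap]\label{prop:prob}
In this setting, measure shortfall for the errors of $\hat y_P$.

(i) The shortfall of $\eta_L$ is exponentially small in $M$. That of $|\bar a|/(s^2+S^2/M)$ is $O(M^{-3})$, and that of $|\bar a|$ is asymptotic to $K(\mu/s,c/s)\pi_0\pi_1\Delta^2$.

(ii) The shortfall of $H(\bar p)$ converges to
\begin{equation}
\sum_z\pi_z\int_{x_z}^c\big(q(x)-q(c)\big)f(x)\,dx>0.
\label{eq:gap}
\end{equation}

(iii) The infimum of the shortfall over rules based on $\bar p$ alone has a positive lower limit. Over rules based on $(\bar p,S^2)$ it tends to zero.
\end{proposition}

Table~\ref{tab:rates} collects these orders. The row for $|T_P|$ follows from Proposition~\ref{prop:fisher}.

\begin{table}[!htbp]
\centering\small
\caption{Shortfall at a fixed budget for mean-probability labels in the two-regime model.}
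\label{tab:rates}
\begin{tabular}{@{}ll@{}}
\toprule
Cases reviewed first & Shortfall\\
\midrule
largest $H(\bar p)$ & $\Theta(1)$\\
smallest $|T_P(a)|$ & $\Theta(M^{-1})$\\
smallest $|\bar a|$ & $\Theta(M^{-2})$\\
smallest $|\bar a|/(s^2+S^2/M)$ & $O(M^{-3})$\\
largest $\eta_L$ & $O(e^{-\beta M})$ for some $\beta>0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Residuals can improve a queue in two ways. They can indicate the direction of the aggregate's error, which moves the review threshold by order $M^{-1/2}$ and is worth order $M^{-1}$. They can also indicate its variance, which moves the threshold by order $M^{-1}$ and is worth order $M^{-2}$. For the mean logit, Gaussian noise is exactly the case in which the first effect is absent.

The entropy of the mean probability has a different problem: it responds too strongly to scatter. If the regime were known, the best thresholds for $|\bar a|$ would be proportional to $s^2+\tau_z^2/M$, and so would merge as $M$ grows. Entropy keeps them apart, at $x_0$ and $x_1$.

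This affects how the simulations in \cite{ba} should be extrapolated. At $\tau_1/\tau_0=6$ and $b=0.1$, the reported gain of $\eta_L$ over entropy drops from 3.4 points with three members to 0.8 points with fifty. By Proposition~\ref{prop:prob}, the population gain cannot continue to zero. As an illustration, numerical quadrature at those parameters gives $x_0\approx0.30$, $c\approx0.37$ and $x_1\approx0.455$. The limit in Eq.~\eqref{eq:gap}, divided by the limiting error rate $\Phi(-2)$, is then about 1.8 points.

\section{Conclusions and future work}

The value of disagreement depends on the noise law and on the confidence score against which it is compared. Against mean-logit confidence it has order $M^{-2}$ for Gaussian noise of varying scale, and order $M^{-1}$ as soon as one regime is non-Gaussian. Against mean-probability entropy it stays positive in the two-regime model. There, a large ensemble can close almost all of the gap by keeping its labels and sorting its queue by $|\bar a|$.

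All the results assume two balanced classes and member noise independent of the label and the shared ambiguity. The score in Proposition~\ref{prop:gauss}(iii) also needs the value of $s$. If scatter is correlated with the size of the shared error, the bounds need not hold. That dependence, the multiclass problem and an evaluation on trained ensembles remain to be studied.

\clearpage
\appendix
\section{Proofs}

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

\medskip\noindent
\textbf{A common identity.} For $\lambda\in[0,1]$ put
\[
h_\lambda(x)=\tfrac12\big[(1-\lambda)\rho(x+\mu)-\lambda\rho(x-\mu)\big]=\tfrac12f(x)\big(q(x)-\lambda\big).
\]
Then $|h_\lambda'|\le L/2$, and $h_\lambda''$ is bounded uniformly in $\lambda$. Given $\varepsilon$, the pair $(T(a),y)$ has density $\frac12\rho(x-\xi-y\mu)$. Separating the two signs of $T(a)$ and using that $\rho$ is even gives, for bounded measurable $\varphi$,
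\begin{equation}
\E\big[(W-\lambda)\varphi(T(a),R)\big]=\sum_{\omega=\pm1}\E\int_0^\infty h_\lambda(x-\omega\xi)\,\varphi(\omega x,R)\,dx.
\label{eq:identity}
\end{equation}
The same calculation allows $\lambda(r)$ on the left and $\lambda(x)$ on the right.

Let $D(\lambda)$ be the supremum of $\E[(W-\lambda)(\psi-\one\{r\le c_M\})]$ over all $\psi(a)\in[0,1]$, with no budget constraint. The term in $\lambda$ vanishes when $\E\psi=b$. Maximising pointwise in Eq.~\eqref{eq:identity} therefore gives
\begin{equation}
G_M(b)\le D(\lambda)=\sum_{\omega=\pm1}\E\Big[\int_{c_M}^\infty g_\omega(x)^+dx+\int_0^{c_M}g_\omega(x)^-dx\Big],
\qquad g_\omega(x)=\E[h_\lambda(x-\omega\xi)\mid R].
\label{eq:dual}
\end{equation}

\medskip\noindent
\textbf{Proposition~\ref{prop:any}.} Choose $\lambda=q(c_M)<1/2$ and write $h=h_\lambda$. This function is positive to the left of $c_M$ and negative to the right. Its Lipschitz bound gives $h(c_M+w)^+\le\frac L2w^-$ and $h(c_M+w)^-\le\frac L2w^+$. By Jensen's inequality, for any $\delta\ge0$ the points with $|x-c_M|>\delta$ contribute to Eq.~\eqref{eq:dual} at most
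\begin{equation}
\sum_\omega\frac L2\,\E\int_\delta^\infty\big[(\omega\xi-w)^++(-\omega\xi-w)^+\big]dw=\frac L2\,\E\big[((|\xi|-\delta)^+)^2\big].
\label{eq:far}
\end{equation}
Taking $\delta=0$ proves $D(\lambda)\le\frac L2\E\xi^2$, and hence Eq.~\eqref{eq:any}.

For sharpness, take $T_L$ and independent noise uniform on $\{-1,1\}$. Then $\E\xi^2=1/M$ and the Fisher information is infinite. Proposition~\ref{prop:fisher}(i), whose proof does not use sharpness, gives $G_M(b)/\E\xi^2\to\kappa(b)$. As $b\to0$, $\kappa(b)=-h'_{q(c)}(c)\to|\rho'(\mu)|/2$. The supremum over $\mu$ is $L/2$.

\medskip\noindent
\textbf{Proposition~\ref{prop:lead}.} Put $B(x)=\int_0^xf$. For a variable $\zeta$ independent of $t$ and $x\ge0$,
\[
P(|t+\zeta|\le x)=\tfrac12\E[B(x-\zeta)+B(x+\zeta)]=B(x)+O(\E\zeta^2)
\]
uniformly in $x$. Since $f(c)>0$, the $b$-quantile of $|t+\zeta|$ is $c+O(1/M)$ whenever $\E\zeta^2=O(1/M)$. In particular $c_M=c+O(1/M)$. Keep $\lambda=q(c_M)$ and put $\kappa_M=-h'(c_M)$, so that $\kappa_M\to\kappa(b)$.

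\emph{Upper bound.} Fix $A>0$ and let $\delta=A/\sqrt M$. For $|w|\le\delta$, Taylor's theorem gives
\[
g_\omega(c_M+w)=\kappa_M(\omega\hat\xi-w)+O\big(\delta^2+\E[\xi^2\mid R]\big).
\]
For every real $x$, $\int_0^\infty(x-w)^+dw+\int_{-\infty}^0(x-w)^-dw=x^2/2$. Together with Eqs.~\eqref{eq:dual} and~\eqref{eq:far}, this yields
\[
G_M(b)\le\kappa_M\E\hat\xi^{\,2}+O(\delta^3+\delta/M)+\tfrac L2\,\E[\xi^2;\,M\xi^2>A^2].
\]
Multiply by $M$, let $M\to\infty$, and then let $A\to\infty$. Uniform integrability removes the last term.

\emph{Lower bound.} By conditional Jensen, $M\hat\xi^{\,2}$ is uniformly integrable. Hence $\tilde\xi=\hat\xi\one\{|\hat\xi|\le c/2\}$ satisfies
\[
\E[\xi\tilde\xi]=\E\tilde\xi^{\,2}=\E\hat\xi^{\,2}+o(1/M).
\]
Use the rule $\one\{|T(a)-\tilde\xi|\le c'\}$, with $c'$ chosen to give budget $b$. The quantile estimate shows that $c'-c_M=O(1/M)$. For large $M$ we have $c'>c/2$, so on $\{T(a)=\omega x\}$, $x>0$, this rule reviews exactly when $x\le c'+\omega\tilde\xi$.

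Put $J(w)=-\int_{c_M}^{c_M+w}h$. By Eq.~\eqref{eq:identity}, the rule gains over confidence the amount
\[
\sum_\omega\E\int_{c_M}^{c'+\omega\tilde\xi}h(x-\omega\xi)\,dx
=\sum_\omega\E\big[J(-\omega\xi)-J\big(c'-c_M-\omega(\xi-\tilde\xi)\big)\big].
\]
The bounds on $h'$ and $h''$ give $J(w)=\kappa_Mw^2/2+O(\min(w^2,|w|^3))$ for all $w$. For each argument of $J$ above, $M$ times its square is uniformly integrable, so the remainders have expectation $o(1/M)$. The gain is therefore
\[
\kappa_M\big[\E\xi^2-\E(\xi-\tilde\xi)^2-(c'-c_M)^2\big]+o(1/M)=\kappa(b)\E\hat\xi^{\,2}+o(1/M).
\]
For rules based on $(T(a),R')$, replace $R$ by $R'$ in Eq.~\eqref{eq:dual} and throughout this proof.

\medskip\noindent
\textbf{Proposition~\ref{prop:fisher}.} Since $\xi=\bar\varepsilon+T(R)$,
\begin{equation}
\E\hat\xi^{\,2}=\E\xi^2-\E\Var(\bar\varepsilon\mid R).
\label{eq:pyth}
\end{equation}
We find the limit of $M$ times each term on the right.

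\emph{The first term.} Work within one regime. The central limit theorem and $M\E\bar\varepsilon^2=\tau_z^2$ imply that $M\bar\varepsilon^2$ is uniformly integrable, which settles $T_L$. For $T_P$, the event $\xi>x$ is the event $\sum_m\chi(\varepsilon_m-x)>0$. Symmetry gives $\E\chi(\varepsilon_1)=0$. Replacing $x$ by $x/\sqrt M$ and applying the central limit theorem for bounded arrays shows that $\sqrt M\xi$ converges in law to $N(0,V_z)$.

As $\chi'>0$, there is $\beta>0$ with $\E\chi(\varepsilon_1-x)\le-\beta x$ on $[0,1]$. Hoeffding's inequality and symmetry give
\begin{equation}
P(|\xi|>x)\le2e^{-M\beta^2x^2/2},\qquad 0\le x\le1.
\label{eq:tail}
\end{equation}
Thus $M\xi^2\one\{|\xi|\le1\}$ is uniformly integrable and $MP(|\xi|>1)\to0$. Also, $\xi$ minimises $\sum_m2\ln\cosh((\varepsilon_m-x)/2)$ over $x$, and $|x|-2\ln2\le2\ln\cosh(x/2)\le|x|$. Comparison with $x=0$ gives $|\xi|\le2Y+2\ln2$, where $Y=M^{-1}\sum_m|\varepsilon_m|$. Hence $\xi^2\le O(1)+8(Y-\E Y)^2$. Since $M(Y-\E Y)^2$ is uniformly integrable, $M\E[\xi^2;|\xi|>1]\to0$. After averaging over regimes, for both aggregators $M\xi^2$ is uniformly integrable and $M\E\xi^2\to\sum_z\pi_zV_z$.

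\emph{The second term.} Within regime $j$, put $\hat\varepsilon_j(R)=\E[\bar\varepsilon\mid R,z=j]$. Then $\bar\varepsilon-\hat\varepsilon_j(R)$ is the error of the Pitman estimator. Port and Stone \cite{port} prove, for any law with a finite absolute moment of positive order, that $M$ times its variance is at least $1/I_j$ for large $M$ and tends to $1/I_j$.

For completeness we check the case $I_j=\infty$ directly. For compactly supported $g\in C^1$,
\[
M^{-1}\sum_mg(R_m)=M^{-1}\sum_mg(\varepsilon_m)-\bar\varepsilon\big(\E g'(\varepsilon_1)+o_P(1)\big),
\]
and the $o_P(1)$ term is bounded. If $\E g'\ne0$, the statistic $[\E g-M^{-1}\sum_mg(R_m)]/\E g'$ thus predicts $\bar\varepsilon$ with mean squared error $[\Var g/(\E g')^2+o(1)]/M$. The variational formula $I_j=\sup_g(\E g')^2/\E g^2$ \cite{huber} makes the leading constant arbitrarily small.

It remains to account for the unknown regime. Conditioning on $z$ can only reduce the expected variance, so $\liminf M\E\Var(\bar\varepsilon\mid R)\ge\sum_z\pi_z/I_z$. For the converse, merge regimes with equal laws. Since $\bar\varepsilon\to0$, the empirical law of the residuals converges weakly to the noise law of regime $z$. There is therefore an estimator $\hat z(R)$ with $P(\hat z\ne z)\to0$. Let $[x]$ denote $x$ clipped to the interval with endpoints $\pm A/\sqrt M$. Then
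\[
\sqrt M\,\big\|[\hat\varepsilon_{\hat z}(R)]-\hat\varepsilon_z(R)\big\|_2
\le2A\,P(\hat z\ne z)^{1/2}+\sqrt M\,\big\|[\hat\varepsilon_z(R)]-\hat\varepsilon_z(R)\big\|_2.
\]
The right side vanishes as $M\to\infty$ and then $A\to\infty$, because $M\hat\varepsilon_z(R)^2$ is uniformly integrable. The predictor $[\hat\varepsilon_{\hat z}(R)]$ uses only $R$, so $M\E\Var(\bar\varepsilon\mid R)\to\sum_z\pi_z/I_z$. Eq.~\eqref{eq:pyth} and Proposition~\ref{prop:lead} now prove (i).

\emph{Part (ii).} If $I_z=\infty$, then $V_z>1/I_z$. Otherwise integration by parts and Cauchy--Schwarz give
\[
\Big(\int\chi'\nu_z\Big)^2=\Big(\int\chi\nu_z'\Big)^2\le I_z\int\chi^2\nu_z.
\]
So $V_z\ge1/I_z$, with equality exactly when $\nu_z'=-\beta_z\chi\nu_z$ almost everywhere for some $\beta_z>0$. Solving this equation gives the two stated families.

Suppose now that $T=T_L$ and every regime is Gaussian. Given $z$, $\bar\varepsilon$ is independent of $R$. With $\lambda=q(c_M)$, we get $g_\omega(x)=\E[\tilde h_z(x)\mid R]$, where $\tilde h_z$ is the convolution of $h$ with $N(0,\tau_z^2/M)$. Uniformly in $x$, $\tilde h_z=h+O(1/M)$. Since $\kappa_M\to\kappa(b)>0$, there is a fixed $A$ with
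\[
\tilde h_z(c_M-A/M)>0>\tilde h_z(c_M+A/M)
\]
for all large $M$. The function $\tilde h_z$ has the form of $h$, with $\rho$ replaced by its Gaussian convolution $\rho_z$. Convolution preserves log-concavity, so $\rho_z(x+\mu)/\rho_z(x-\mu)$ is nonincreasing. Hence the two displayed signs persist outside the interval $|x-c_M|\le A/M$. Only this interval contributes to Eq.~\eqref{eq:dual}, and on it $\tilde h_z=O(1/M)$. Thus $G_M(b)=O(M^{-2})$.

\emph{Part (iii).} The conditional error probability given $r=x$ is
\[
\bar\eta(x)=\frac{\sum_\omega\E\rho(x-\omega\xi+\mu)}{\sum_\omega\E f(x-\omega\xi)}\longrightarrow q(x).
\]
Apply Eq.~\eqref{eq:identity} with $\lambda=\bar\eta(r)$ and $\varphi=\sign(T(a))\sign(\hat\xi)\one\{r\le1\}$. Taylor's theorem gives
\[
\E|\eta-\bar\eta(r)|\ge\E|\hat\xi|\int_0^1\big(-2h'_{\bar\eta(x)}(x)\big)dx-O(1/M).
\]
The integral tends to $\int_0^1f|q'|>0$. The variables $M\hat\xi^{\,2}$ are uniformly integrable and their means have a positive limit, so $\liminf\sqrt M\,\E|\hat\xi|>0$. This is the lower bound. For the upper bound use $\lambda=q(r)$ and $h_{q(x)}(x)=0$. Since $\int|\rho(x-w)-\rho(x)|\,dx\le2\rho(0)|w|$, Eq.~\eqref{eq:identity} gives $\E|\eta-q(r)|\le4\rho(0)\E|\xi|=O(M^{-1/2})$. By Jensen's inequality the same bound holds for $\E|\bar\eta(r)-q(r)|$.

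\medskip\noindent
\textbf{Proposition~\ref{prop:gauss}.} Put $v=s^2+\tau^2/M$, $d=2\mu/\sqrt v$ and $X=2\mu r/v$. Given $\tau$, the residuals are independent of $(y,\bar a)$, and $2\mu y\bar a/v\sim N(d^2/2,d^2)$. Consequently $P(W=1\mid a,\tau)=\sigma(-X)$, as in \cite{ba}. Given $(\tau,R)$, the variable $X$ has density
\[
k_d(x)=(1+e^{-x})\,\frac1d\,\phi\Big(\frac xd-\frac d2\Big),\qquad x>0,
\]
where $\phi$ is the standard normal density. Substitution shows that
\begin{equation}
\tfrac12x^2\sigma'(x)k_d(x)=K(d/2,x/d).
\label{eq:K}
\end{equation}
For $\ell,w>0$ define
\[
\Lambda_d(\ell,w)=\int_\ell^w\big(\sigma(x)-\sigma(\ell)\big)k_d(x)\,dx\ge0.
\]
Let $\lambda=\sigma(-\ell)<1/2$. The rule $\one\{X\le\ell\}$ maximises $\E[(W-\lambda)\psi]$, even among rules that observe $\tau$. If $v'$ is a positive function of $R$, then $2\mu r/v'\le\ell$ is equivalent to $X\le\ell v'/v$. Conditioning on $(\tau,R)$ gives
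\begin{equation}
\E\big[(W-\lambda)\big(\one\{X\le\ell\}-\one\{2\mu r/v'\le\ell\}\big)\big]=\E\Lambda_d(\ell,\ell v'/v).
\label{eq:loss}
\end{equation}

We claim that, whenever $v,v'\ge s^2$,
\begin{equation}
\Lambda_d(\ell,\ell v'/v)\le K_*\frac{(v-v')^2}{s^4}.
\label{eq:key}
\end{equation}
For fixed $x$, the map $d\mapsto n=x/d-d/2$ is a bijection from $(0,\infty)$ onto $\R$, with inverse $d=\sqrt{n^2+2x}-n$. Therefore the envelope
\[
k^*(x)=\sup_{d>0}k_d(x)=(1+e^{-x})\sup_{n\in\R}\frac{\phi(n)}{\sqrt{n^2+2x}-n}
\]
is nonincreasing on $(0,\infty)$. So is $\sigma'$. Put $w=\ell v'/v$ and $\underline x=\min(\ell,w)$. Then
\[
\Lambda_d(\ell,w)\le\tfrac12(w-\ell)^2\sigma'(\underline x)k^*(\underline x),
\qquad |w-\ell|=\underline x\,\frac{|v-v'|}{\min(v,v')}.
\]
Eq.~\eqref{eq:K} now proves the claim. Continuity and Eq.~\eqref{eq:K} also give a local version. If $\ell,w\to2\mu c/s^2$ and $d\to2\mu/s$, then
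\begin{equation}
\Lambda_d(\ell,w)=\big(K(\mu/s,c/s)+o(1)\big)(w/\ell-1)^2.
\label{eq:local}
\end{equation}

\emph{Part (i).} Take the constant $v'=\E v$ and $\ell=2\mu c_M/v'$. The second rule in Eq.~\eqref{eq:loss} is then the confidence rule, so
\begin{equation}
G_M(b)\le D(\lambda)\le\E\Lambda_d(\ell,\ell v'/v)\le K_*\frac{\Var v}{s^4}=K_*\frac{\Var(\tau^2)}{M^2s^4}.
\label{eq:upper}
\end{equation}
To bound $K_*$, put $x=\alpha\gamma$, use $\cosh x\ge1+x^2/2$, and maximise three factors separately:
\[
2\sqrt{2\pi}\,K(\alpha,\gamma)\le\frac{x^{1/2}}{1+x^2/2}\cdot\alpha^{1/2}e^{-\alpha^2/2}\cdot\gamma^{3/2}e^{-\gamma^2/2}
\le\frac34\Big(\frac23\Big)^{1/4}\Big(\frac1{2e}\Big)^{1/4}\Big(\frac3{2e}\Big)^{3/4}<0.285.
\]
Since $2\sqrt{2\pi}>5$, we obtain $K_*<0.057$.

\emph{Part (iii).} Take $v'=\hat v=s^2+S^2/M$, and let $\ell=\ell_M$ be the $b$-quantile of the continuous variable $2\mu r/\hat v$. By Eqs.~\eqref{eq:loss} and~\eqref{eq:key}, any rule with budget $b$ exceeds the yield of $\one\{2\mu r/\hat v\le\ell_M\}$ by at most
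\begin{equation}
\E\Lambda_d(\ell_M,\ell_M\hat v/v)\le K_*\frac{\E(S^2-\tau^2)^2}{M^2s^4}=\frac{2K_*\E\tau^4}{M^2(M-1)s^4}.
\label{eq:student}
\end{equation}

\emph{Part (ii).} Write $K_0=K(\mu/s,c/s)$. In Eq.~\eqref{eq:upper}, for each value of $\tau$, Eq.~\eqref{eq:local} gives $M^2\Lambda_d\to K_0(\tau^2-\E\tau^2)^2/s^4$. Eq.~\eqref{eq:key} supplies an integrable dominating function. Hence $\limsup M^2G_M(b)\le K_0\Var(\tau^2)/s^4$.

For the lower bound, compare the rule of part (iii) with confidence. Convergence in law of $2\mu r/\hat v$ to $2\mu|t|/s^2$ gives $\ell_M\to2\mu c/s^2$. So the constant $v'=2\mu c_M/\ell_M$ tends to $s^2$. Apply Eq.~\eqref{eq:loss} at $\ell_M$, once with this $v'$ and once with $\hat v$, and subtract. By Eq.~\eqref{eq:student},
\[
G_M(b)\ge\E\Lambda_d(\ell_M,\ell_Mv'/v)-O(M^{-3}).
\]
Write $v'=s^2+\theta_M/M$. For each $\tau$, Eq.~\eqref{eq:local} gives $M^2\Lambda_d=(K_0+o(1))(\theta_M-\tau^2)^2/s^4$. Every subsequence has a further subsequence on which $\theta_M\to\theta\in[-\infty,\infty]$. Along it, Fatou's lemma gives
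\[
\liminf M^2G_M(b)\ge K_0\,\E(\theta-\tau^2)^2/s^4\ge K_0\Var(\tau^2)/s^4.
\]
This proves the limit. As $\mu$ and $b$ vary, $(\mu/s,c/s)$ covers $(0,\infty)^2$, so $K_*$ is optimal.

\emph{Part (iv).} Take $\tau_z^2=(1+z)n$ for $z\in\{0,1\}$ and let $n\to\infty$. At $M=2$ we have $p\to1/2$ and $\eta\le1/2$, so $G_2(b)\le\E(\frac12-\eta)\to0$. At $M=n$ the law of $(y,z,\bar a)$ does not depend on $n$, since $v=s^2+1+z$. At the confidence threshold, $\sigma(-2\mu r/v)$ is strictly larger in regime 1. A rule that observes $z$ therefore gains a fixed positive amount by moving a little budget from regime 0 to regime 1. Because $S^2/n\to1+z$ in probability, replacing $z$ by an estimate and restoring the budget changes the yield by $o(1)$. Thus $\liminf G_n(b)>0$, and both claims follow for large $n$.

\medskip\noindent
\textbf{Proposition~\ref{prop:finite}.} The queue $Q_*$ of the $k$ largest values of $\eta$ maximises the expected error count. Thresholding $\eta$ likewise maximises the yield at every budget. For any score, transform each case's value to a uniform rank on $(0,1)$, breaking ties with independent random variables. A case enters the queue when its rank is below the $k$th smallest rank of the other $N-1$ cases. That order statistic is independent of the case and has the law of $U$. The expected error count is therefore $N$ times the score's mean yield at the random budget $U$. Applying this to $\eta$ and $r$ proves the identity.

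For the lower bound, pair each $i\in Q_*\setminus Q_0$ with a distinct $j\in Q_0\setminus Q_*$, so that $\eta_i\ge\eta_j$. With $0/0=0$,
\[
\frac{W_i-W_j}{|\Err|}=\frac{W_i-W_j}{1+\sum_{l\ne i,j}W_l}.
\]
Given all logits, the $W_l$ are independent, so this has conditional mean at least $(\eta_i-\eta_j)/N$. Summing and using the identity gives $C(Q_*)-C(Q_0)\ge\E G_M(U)$.

For the upper bound, put $Y=|Q\cap\Err|-|Q_0\cap\Err|$. For $0<\theta\le1$ let $P_\theta$ be the law of one case reweighted by $\theta^W/n_\theta$, where $n_\theta=1-p+\theta p$. Since $1/j=\int_0^1\theta^{j-1}d\theta$ for $j\ge1$, and $Y=0$ when $\Err$ is empty,
\begin{equation}
\E\Big[\frac Y{|\Err|};\,\Err\ne\emptyset\Big]=\int_0^1\frac{n_\theta^N}{\theta}\,\E_\theta Y\,d\theta.
\label{eq:tilt}
\end{equation}
Under $\E_\theta$ the cases are still independent and identically distributed.

Let $\varphi=\psi-\one\{r\le c'\}$ be the difference of two rules with the same budget under $P_\theta$. Then $\E[(1-W)\varphi]=-\theta\,\E[W\varphi]$. Every $c'>0$ is the confidence threshold for some budget under $P$. The bounds on $D$ in the proofs of Propositions~\ref{prop:any} and~\ref{prop:gauss} therefore supply $\lambda<1/2$ with
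\[
\Gamma\ge\E[(W-\lambda)\varphi]=(1-\lambda+\lambda\theta)\,\E[W\varphi].
\]
As $1-\lambda+\lambda\theta\ge(1+\theta)/2$,
\[
\E_\theta[W\varphi]=\frac\theta{n_\theta}\E[W\varphi]\le\frac{\theta}{n_\theta}\cdot\frac{2\Gamma}{1+\theta}.
\]
This holds at every budget. The first paragraph, applied under $P_\theta$, bounds $\E_\theta Y$ by $N$ times the right side. Hence Eq.~\eqref{eq:tilt} is at most
\[
\Gamma\int_0^1Nn_\theta^{N-1}\frac{2\,d\theta}{1+\theta}
\le\Gamma\int_0^1Nn_\theta^{N-1}d\theta\int_0^1\frac{2\,d\theta}{1+\theta}
=\frac{(2\ln2)\,\Gamma}{p}\,P(\Err\ne\emptyset).
\]
The inequality is Chebyshev's integral inequality for one increasing and one decreasing factor. Divide by $P(\Err\ne\emptyset)$.

\medskip\noindent
\textbf{Proposition~\ref{prop:prob}.} \emph{Part (i).} The posterior $\eta_L$ is a convex combination of the values $\sigma(-2\mu|\bar a|/v_z)$, where $v_z=s^2+\tau_z^2/M$. In particular $\eta_L\le1/2$, and
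\[
P(\hat y_P\ne y\mid a)=\eta_L+\zeta,\qquad \zeta=(1-2\eta_L)\one\{\hat y_P\ne\hat y_L\}\in[0,1].
\]
Put $\delta_M=P(\hat y_P\ne\hat y_L,\ |\bar a|>c/2)$. Changing the label from $\hat y_L$ to $\hat y_P$ raises the yield of any rule by at most $\E\zeta$. It raises the yield by at least $\E\zeta-\delta_M$ if the rule reviews every case with $|\bar a|\le c/2$.

For large $M$, all three rules in (i) have this property. For $|\bar a|$, the threshold tends to $c$. For $|\bar a|/\hat v$, the threshold tends to $c/s^2$ and $\hat v\ge s^2$. For $\eta_L$, cases with $|\bar a|\le c/2$ score at least $q(c/2)-o(1)$, cases with $|\bar a|\ge3c/4$ score at most $q(3c/4)+o(1)$, and $P(|\bar a|<3c/4)<b$ eventually.

The last of these rules is optimal for $\hat y_L$. The optimal yield therefore also rises by between $\E\zeta-\delta_M$ and $\E\zeta$, so each of the three shortfalls changes by at most $\delta_M$. The event defining $\delta_M$ forces $|T_P(\varepsilon)-\bar\varepsilon|>c/2$. By Eq.~\eqref{eq:tail} and the Gaussian tail bound, $\delta_M$ is exponentially small. Proposition~\ref{prop:gauss} now gives (i). It also follows that the optimal yield for $\hat y_P$ tends to $\int_0^cqf$.

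\emph{Part (ii).} Each $F_z$ is an increasing diffeomorphism from $\R$ onto $(0,1)$ with $F_z(-x)=1-F_z(x)$. The identity
\[
\sigma(x+w)+\sigma(x-w)=1+\frac{\sinh x}{\cosh x+\cosh w}
\]
shows that $F_1(x)<F_0(x)$ for $x>0$. Hence $x_0<x_1$, and the budget equation forces $x_0<c<x_1$.

Realise all ensemble sizes on one infinite noise sequence. Almost surely $\bar p\to F_z(t)$, and $\hat y_P$ is eventually $\sign t$. Entropy reviews the smallest values of $|\bar p-\frac12|$. The limiting distribution function of this variable is continuous and strictly increasing on $(0,\frac12)$, so the entropy rule converges almost surely to $\one\{|t|\le x_z\}$. Its shortfall therefore tends to $\sum_z\pi_z\int_{x_z}^cqf$. Since $\sum_z\pi_z\int_{x_z}^cf=0$, this equals Eq.~\eqref{eq:gap}. Both terms there are positive because $q$ is strictly decreasing.

\emph{Part (iii).} Write $\bar p=\Psi_M(t)$, where $\Psi_M(x)=M^{-1}\sum_m\sigma(x+\varepsilon_m)$. The functions $\Psi_M$ and $\Psi_M'$ are Lipschitz uniformly in $M$. By the strong law at rational points, they converge almost surely, uniformly on compact sets, to $F_z$ and $F_z'$. Given $y$, $z$ and the noise sequence, the density of $\bar p$ at $w\in(0,1)$ is
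\[
\frac{\rho(\Psi_M^{-1}(w)-y\mu)}{\Psi_M'(\Psi_M^{-1}(w))}.
\]
It converges pointwise to the conditional density of $F_z(t)$. By Scheff\'e's lemma and bounded convergence, $(y,\bar p)$ converges to $(y,F_z(t))$ in total variation.

The error indicator is a function of $(y,\bar p)$. Put $Y=q(|t|)-q(c)$. Uniformly over rules $\psi(\bar p)$ with budget $b$,
\[
\E[W\psi]=b\,q(c)+\E[(W-q(c))\psi]\le b\,q(c)+\E\big[(\E[Y\mid F_z(t)])^+\big]+o(1).
\]
The optimal yield tends to $\int_0^cqf=b\,q(c)+\E Y^+$. For every $w\in(F_1(c),F_0(c))$, both regimes have positive conditional probability given $F_z(t)=w$, and $0<F_0^{-1}(w)<c<F_1^{-1}(w)$. So $Y$ takes both signs under this conditioning. Jensen's inequality $\E[(\E[Y\mid F_z(t)])^+]\le\E Y^+$ is therefore strict, which proves the first claim.

Finally, $S^2\to\tau_z^2$ gives an estimator $\hat z(S^2)$ that is eventually correct, and then $F_{\hat z}^{-1}(\bar p)\to t$. Reviewing the smallest values of $|F_{\hat z}^{-1}(\bar p)|$ has limiting yield $\int_0^cqf$, which proves the second claim.

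\end{document}
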